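# ON SPLIT EQUALITY EQUILIBRIUM AND FIXED POINT PROBLEMS: A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chidume and Adamu stated a strong convergence theorem for a shrinking projection algorithm for split equality equilibrium and fixed point problems. As printed, the theorem is false for every $p\ge2$, even on the real line. We make two corrections. Their functional $\phi_p$ is replaced by the Bregman distance of $\|\cdot\|^p$, which changes nothing when $p=2$, and their two cutting inequalities are replaced by their sum. We give a short proof of the corrected theorem for monotone equilibrium problems and closed quasi-$\phi$-nonexpansive mappings in $p$-uniformly convex and smooth Banach spaces, assuming that a solution exists and keeping the original step size bound. Uniform smoothness is not needed. The same proof shows that, with only the first correction, the sequence converges strongly to a solution exactly when it is well defined and bounded.

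**Keywords.** Bregman distance; Quasi-$\phi$-nonexpansive; Shrinking projection; Split equality problem.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $M\subset E_2$ be nonempty, closed and convex, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear. Take real bifunctions $f,g$ on $C,M$, functions $\varphi,\vartheta$ on $C,M$, and mappings $U:C\to E_1^*$, $V:M\to E_2^*$. The *split generalized mixed equality equilibrium problem* asks for $(x,y)\in C\times M$ with $Ax=By$ and

$$
\begin{aligned}
f(x,a)+\varphi(a)-\varphi(x)+\langle a-x,Ux\rangle&\ge0,\quad\forall a\in C,\\
g(y,b)+\vartheta(b)-\vartheta(y)+\langle b-y,Vy\rangle&\ge0,\quad\forall b\in M.
\end{aligned}\tag{1.1}
$$

Given $T:E_1\to E_1$ and $S:E_2\to E_2$, the *split equality fixed point problem* asks for $Tx=x$, $Sy=y$ and $Ax=By$. We write $\Omega$ for the set of common solutions.

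In Hilbert spaces, the fixed point problem was studied by Moudafi [11], and a version with equilibrium constraints by Ma *et al.* [10]. Nnakwe [12] considered 2-uniformly convex and uniformly smooth spaces. Chidume and Adamu [6, Theorem 3.1] then asserted that, in $p$-uniformly convex and uniformly smooth spaces, their algorithm converges strongly to a point of $\Omega$ whenever $\Omega\neq\emptyset$.

**Remark 1.1.** That assertion cannot be proved as printed, for two independent reasons.

1. The functional in [6] is $\|x\|^p-p\langle x,J_py\rangle+\|J_py\|^p$. It is declared nonnegative, but equals $2-p$ when $x=y$ is a unit vector. Its last term should be $(p-1)\|y\|^p$.
2. The algorithm cuts $E_1$ and $E_2$ by one inequality each. Inequality (3.12) of [6] says only that solutions satisfy the *sum* of the two. The separate cuts can remove every solution.

Examples 3.1 and 3.2 show that either defect alone makes the theorem false.

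The purpose of this paper is to give a short proof of the theorem with these two defects corrected. We keep the inner iteration and the full range of parameters of [6], and weaken uniform smoothness to smoothness. We also determine when the separate cuts succeed.

The simplification is to apply the three-point identity to each stage of the iteration and keep the remainders. The result is one estimate, (3.5), which both keeps the solutions in the shrinking sets and makes all the residuals vanish together. We use no auxiliary functional $V_p$, no convexity inequality in the dual space, and no uniform continuity of $J_p$ or its inverse. Two of the four steps in [6] are referred to [12]; here every step is proved, as is the existence of the resolvent.

The ingredients have earlier sources. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [13]. Kimura and Takahashi [9] analysed it in Banach spaces by first obtaining convergence from the nesting of the sets alone. Closest to our Step 3 is the finite-dimensional argument of Bauschke, Chen and Wang [2, Lemma 3.5]. Zhou, Tan and Li [16] treat a related split problem in $p$-uniformly convex spaces. The three-point identity is from Chen and Teboulle [5], the product space view of split equality problems is standard (see [4]), and the step size computation is that of [6].

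## 2. Preliminaries

Let $p\ge2$ and let $E$ be a smooth, $p$-uniformly convex real Banach space. For $s>1$, let $J_sa$ be the unique functional with $\langle a,J_sa\rangle=\|a\|^s$ and $\|J_sa\|=\|a\|^{s-1}$, and put

$$\phi_s(a,b):=\|a\|^s-s\langle a,J_sb\rangle+(s-1)\|b\|^s.\tag{2.1}$$

We write $J$ for $J_p$ in every space. The space $E$ is reflexive, and $J:E\to E^*$ is bijective and norm-to-weak$^*$ continuous (see [7]). Hence

$$\langle a,Jb\rangle\ \text{ and }\ \phi_p(a,b)\ \text{ are jointly norm continuous in }(a,b).\tag{2.2}$$

Expanding (2.1) gives the three-point identity

$$\phi_p(c,a)-\phi_p(c,b)=\phi_p(b,a)+p\langle c-b,Jb-Ja\rangle.\tag{2.3}$$

**Definition 2.1.** A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if it has a fixed point and $\phi_p(c,Ta)\le\phi_p(c,a)$ for every fixed point $c$ and every $a\in E$. It is *closed* if its graph is norm closed.

We quote two classical results.

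**Lemma 2.1** (Xu [15, Corollary 1 and Theorem 2]). *There is $\gamma>0$ such that*

$$\phi_p(a,b)\ge\gamma\|a-b\|^p,\quad\forall a,b\in E.\tag{2.4}$$

*Moreover, for $s>1$, the function $k=\|\cdot\|^s$ is uniformly convex on bounded sets. That is, for each $\varepsilon>0$, the quantity $\frac{k(a)+k(b)}2-k\big(\frac{a+b}2\big)$ has a positive lower bound when $a,b$ range over a bounded set and $\|a-b\|\ge\varepsilon$.*

Adding (2.4) to the same inequality with $a,b$ interchanged gives

$$\langle a-b,Ja-Jb\rangle\ge\tfrac{2\gamma}{p}\|a-b\|^p.\tag{2.5}$$

In particular, there is $\kappa_p>0$ with

$$\|a-b\|\le\kappa_p\|Ja-Jb\|^{1/(p-1)},\quad\forall a,b\in E.\tag{2.6}$$

**Lemma 2.2** (Fan [8]). *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $W(y)$, $y\in D$, be compact sets. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iW(y_i)$ for all $y_1,\dots,y_m\in D$, then $\bigcap_{y\in D}W(y)\ne\emptyset$.*

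## 3. Main results

**Basic assumption.** We call $(C,f,\varphi,U)$ *admissible* in $E$ if $C\subset E$ is nonempty, closed and convex, $\varphi:C\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, $U:C\to E^*$ is continuous and monotone, and $f:C\times C\to\mathbb R$ satisfies, for all $u,v,z\in C$:

- (A1) $f(u,u)=0$;
- (A2) $f(u,v)+f(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}f(u+t(z-u),v)\le f(u,v)$;
- (A4) $f(u,\cdot)$ is convex and lower semicontinuous.

Let $D=\{u\in C:\varphi(u)<\infty\}$. For $u\in D$ and $y\in C$, put

$$\Theta(u,y):=f(u,y)+\varphi(y)-\varphi(u)+\langle y-u,Uu\rangle.$$

An *equilibrium* is a point $u\in D$ with $\Theta(u,\cdot)\ge0$, as in (1.1). We first construct the resolvent used by the algorithm, following the classical argument for monotone equilibrium problems (compare [3, 14]).

**Lemma 3.1.** *Let $(C,f,\varphi,U)$ be admissible in $E$ and let $r>0$. For each $x\in E$, there is exactly one $u=:T_rx\in D$ such that*

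$$\Psi(u,y):=\Theta(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C.\tag{3.1}$$

*The fixed points of $T_r$ are the equilibria. If $u=T_rx$ and $u'=T_rx'$, then*

$$\langle u'-u,(Ju-Jx)-(Ju'-Jx')\rangle\ge0.\tag{3.2}$$

*Proof.* Let $u,u'$ solve (3.1) for $x,x'$. Test each inequality at the other point and add. Since $\Theta(u,u')+\Theta(u',u)\le0$, we get (3.2). For $x=x'$, (2.5) then gives uniqueness. The assertion about fixed points follows on putting $u=x$ in (3.1).

For existence, let $\beta=2\gamma/(pr)$, so that $\Psi(u,y)+\Psi(y,u)\le-\beta\|u-y\|^p$ on $D\times D$. For $y\in D$, the set

$$W(y):=\{u\in C:\Psi(y,u)+\beta\|u-y\|^p\le0\}\subset D$$

is closed and convex. It is bounded because $\Psi(y,\cdot)$ has a continuous affine minorant, so it is weakly compact. If $u=\sum\lambda_iy_i$ is a convex combination of points of $D$, then $0=\Psi(u,u)\le\sum\lambda_i\Psi(u,y_i)$. Thus $\Psi(u,y_i)\ge0$, and so $u\in W(y_i)$, for some $i$. Lemma 2.2 provides a point $u\in\bigcap_{y\in D}W(y)$.

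For $y\in D$, $0<t<1$ and $y_t=u+t(y-u)$, we have

$$0=\Psi(y_t,y_t)\le t\Psi(y_t,y)+(1-t)\Psi(y_t,u)\le t\Psi(y_t,y).$$

By (A3), (2.2), the continuity of $U$ and the lower semicontinuity of $\varphi$, it follows that $\Psi(u,y)\ge\limsup_{t\downarrow0}\Psi(y_t,y)\ge0$. For $y\in C\setminus D$, (3.1) is trivial. $\square$

**Setting.**

1. $p\ge2$, the spaces $E_1,E_2$ are smooth and $p$-uniformly convex, and $E_3$ is smooth.
2. $(C,f,\varphi,U)$ and $(M,g,\vartheta,V)$ are admissible in $E_1$ and $E_2$. Both resolvents are denoted by $T_r$, where $r>0$.
3. $T:E_1\to E_1$ and $S:E_2\to E_2$ are closed and quasi-$\phi$-nonexpansive.
4. $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.
5. $\alpha\in(0,1)$, $\mu>0$, the constant $\kappa_p$ satisfies (2.6) in both $E_1$ and $E_2$, and
$$\rho:=\kappa_p\,\mu^{\frac1{p-1}}\big(\|A\|^{\frac p{p-1}}+\|B\|^{\frac p{p-1}}\big)<1.$$

The last inequality is the step size bound of [6], rearranged.

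**Algorithm 3.1.** Choose $s>1$ and $(x_1,y_1)\in K_1:=E_1\times E_2$. Put $h(x,y):=\phi_s(x,x_1)+\phi_s(y,y_1)$. For $n\ge1$, set

$$
\begin{cases}
u_n=T_rx_n,\quad v_n=T_ry_n,\quad e_n=J(Au_n-Bv_n),\\
\theta_n=J^{-1}(Ju_n-\mu A^*e_n),\quad\delta_n=J^{-1}(Jv_n+\mu B^*e_n),\\
z_n=J^{-1}(\alpha Jx_n+(1-\alpha)JT\theta_n),\\
w_n=J^{-1}(\alpha Jy_n+(1-\alpha)JS\delta_n),\\
K_{n+1}=K_n\cap H_n,\quad(x_{n+1},y_{n+1})=\operatorname{argmin}_{K_{n+1}}h.
\end{cases}
$$

Here $H_n$ is the set of pairs $(c,q)$ satisfying either the *joint cut*

$$\phi_p(c,z_n)+\phi_p(q,w_n)\le\phi_p(c,x_n)+\phi_p(q,y_n),\tag{3.3}$$

or the *separate cuts*

$$\phi_p(c,z_n)\le\phi_p(c,x_n)\quad\text{and}\quad\phi_p(q,w_n)\le\phi_p(q,y_n).\tag{3.4}$$

With (3.4), each $K_n$ is a product $C_n\times Q_n$ and the minimization splits. This is the algorithm of [6], with $\phi_p$ as in (2.1). The choice $s=2$ gives the generalized projection of Alber [1] used there, and $s=p$ gives the Bregman projection for $\phi_p$.

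**Theorem 3.1.** *In the Setting above, assume that $\Omega\ne\emptyset$.*

(a) *With the joint cut, the sequence $\{(x_n,y_n)\}$ is well defined and converges strongly to a point of $\Omega$, namely the unique minimizer of $h$ on $\Omega$.*

(b) *With the separate cuts, the sequence converges strongly to a point of $\Omega$ if and only if it is well defined and bounded.*

*Proof.* Give $X=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. Let $J$ and $T_r$ act coordinatewise, and add the pairings and the functionals $\phi_p$ of the two coordinates. Then (2.2)–(2.5) and (3.2) hold in $X$. Write

$$\mathbf x_n=(x_n,y_n),\quad\mathbf u_n=(u_n,v_n),\quad\boldsymbol\theta_n=(\theta_n,\delta_n),\quad\mathbf z_n=(z_n,w_n),$$

and put $L(x,y)=Ax-By$ and $G(x,y)=(Tx,Sy)$. Thus

$$\Omega=\{\mathbf c\in X:T_r\mathbf c=\mathbf c,\ G\mathbf c=\mathbf c,\ L\mathbf c=0\}.$$

**Step 1.** *For $\mathbf c\in\Omega$, whenever $\mathbf x_n$ is defined,*

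$$
\begin{aligned}
\frac{\phi_p(\mathbf c,\mathbf x_n)-\phi_p(\mathbf c,\mathbf z_n)}{1-\alpha}\ge{}&\phi_p(\mathbf u_n,\mathbf x_n)+\phi_p(\boldsymbol\theta_n,\mathbf u_n)+\phi_p(\mathbf z_n,G\boldsymbol\theta_n)\\
&+p\mu(1-\rho)\|L\mathbf u_n\|^p.
\end{aligned}\tag{3.5}
$$

We omit the index $n$. Since $\|e\|=\|L\mathbf u\|^{p-1}$, inequality (2.6) gives

$$\|L\boldsymbol\theta-L\mathbf u\|\le\|A\|\|\theta-u\|+\|B\|\|\delta-v\|\le\rho\|L\mathbf u\|.$$

As $J\boldsymbol\theta-J\mathbf u=-\mu L^*e$ and $L\mathbf c=0$, it follows that

$$\langle\mathbf c-\boldsymbol\theta,J\boldsymbol\theta-J\mathbf u\rangle=\mu\langle L\boldsymbol\theta,e\rangle\ge\mu(1-\rho)\|L\mathbf u\|^p.$$

Also, $\langle\mathbf c-\mathbf u,J\mathbf u-J\mathbf x\rangle\ge0$ by (3.2) with $x'=u'=\mathbf c$. The identity (2.3) now gives the first two of the following inequalities, and Definition 2.1 gives the third:

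$$
\begin{aligned}
\phi_p(\mathbf c,\mathbf x)-\phi_p(\mathbf c,\mathbf u)&\ge\phi_p(\mathbf u,\mathbf x),\\
\phi_p(\mathbf c,\mathbf u)-\phi_p(\mathbf c,\boldsymbol\theta)&\ge\phi_p(\boldsymbol\theta,\mathbf u)+p\mu(1-\rho)\|L\mathbf u\|^p,\\
\phi_p(\mathbf c,\boldsymbol\theta)-\phi_p(\mathbf c,G\boldsymbol\theta)&\ge0.
\end{aligned}
$$

Finally, take $b=\mathbf z$ in (2.3), and average the cases $a=\mathbf x$ and $a=G\boldsymbol\theta$ with weights $\alpha$ and $1-\alpha$. The pairings cancel by the definition of $\mathbf z$, leaving

$$\alpha\phi_p(\mathbf c,\mathbf x)+(1-\alpha)\phi_p(\mathbf c,G\boldsymbol\theta)-\phi_p(\mathbf c,\mathbf z)\ge(1-\alpha)\phi_p(\mathbf z,G\boldsymbol\theta).$$

Divide this by $1-\alpha$ and add the three preceding inequalities to obtain (3.5).

**Step 2.** *With the joint cut, the sequence is well defined and bounded.*

Under either rule, the cuts are continuous affine inequalities in $(c,q)$, so each $K_n$ is closed and convex. The function $h$ is continuous and coercive, and it is uniformly convex on bounded sets by Lemma 2.1. Hence it has a unique minimizer on every nonempty closed convex set.

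With the joint cut, (3.5) shows that $\Omega\subset H_n$. By induction, $\Omega\subset K_n$ and $\mathbf x_n$ exists for every $n$. For $\mathbf c\in\Omega$ we have $h(\mathbf x_n)\le h(\mathbf c)$, so $\{\mathbf x_n\}$ is bounded.

It now suffices to show that, under either rule, a well defined bounded sequence converges to a point of $\Omega$. Assume that $\{\mathbf x_n\}$ is such a sequence.

**Step 3.** *The sequences $\{\mathbf x_n\}$ and $\{\mathbf z_n\}$ converge strongly to the same point.*

The numbers $h(\mathbf x_n)=\min_{K_n}h$ are nondecreasing and bounded, so they converge. For $m\ge n$, the midpoint of $\mathbf x_n$ and $\mathbf x_m$ lies in $K_n$. Therefore

$$\frac{h(\mathbf x_n)+h(\mathbf x_m)}2-h\Big(\frac{\mathbf x_n+\mathbf x_m}2\Big)\le\frac{h(\mathbf x_m)-h(\mathbf x_n)}2\to0\quad\text{as }m\ge n\to\infty.$$

By uniform convexity, $\{\mathbf x_n\}$ is Cauchy. Its limit $\bar{\mathbf x}$ lies in every $K_n$, and so satisfies (3.3) for all $n$, because (3.4) implies (3.3). Thus, by (2.4) and (2.2),

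$$\gamma\|\bar{\mathbf x}-\mathbf z_n\|^p\le\phi_p(\bar{\mathbf x},\mathbf z_n)\le\phi_p(\bar{\mathbf x},\mathbf x_n)\to0.$$

**Step 4.** *The limit belongs to $\Omega$.*

Fix $\mathbf c\in\Omega$. By Step 3 and (2.2), the left side of (3.5) tends to zero. Hence, by (2.4),

$$\mathbf u_n\to\bar{\mathbf x},\qquad\boldsymbol\theta_n\to\bar{\mathbf x},\qquad G\boldsymbol\theta_n\to\bar{\mathbf x},\qquad L\mathbf u_n\to0.$$

Since $L$ is continuous and $G$ is closed, $L\bar{\mathbf x}=0$ and $G\bar{\mathbf x}=\bar{\mathbf x}$. Let $\bar{\mathbf u}=T_r\bar{\mathbf x}$. Apply (3.2) with $x=\mathbf x_n$ and $x'=\bar{\mathbf x}$, and pass to the limit using (2.2). This gives $\langle\bar{\mathbf u}-\bar{\mathbf x},J\bar{\mathbf x}-J\bar{\mathbf u}\rangle\ge0$, so $\bar{\mathbf u}=\bar{\mathbf x}$ by (2.5). Hence $\bar{\mathbf x}\in\Omega$.

Finally, $\bar{\mathbf x}$ is the unique minimizer of $h$ on $\bigcap_nK_n$, since $h(\mathbf x_n)\le h(\mathbf k)$ for every $\mathbf k$ in that set. In case (a), that set contains $\Omega$. $\square$

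**Remark 3.1.** Convexity of $\varphi$ is part of the Basic assumption of [6], although Setting 2 there omits it. We use convexity of $\varphi$ and $\vartheta$ only to construct the resolvents. The proof applies unchanged without it, provided that (3.1) is solvable for every $x$ in both spaces.

We now show that neither correction can be omitted. In both examples, $E_1=E_2=E_3=\mathbb R$, $A=B=I$, and $f,g,\varphi,\vartheta,U,V$ vanish. The parameters $r,s,\alpha,\mu$ are arbitrary within their ranges. Let $\tilde\phi_p(x,y)=|x|^p-p\,x\,Jy+|Jy|^p$ be the functional printed in [6].

**Example 3.1** (The separate cuts fail for every $p\ge2$). Take $C=M=\mathbb R$, $T=I$ and $S=0$. These mappings are closed and quasi-$\phi$-nonexpansive for both $\phi_p$ and $\tilde\phi_p$. We have $T_r=I$ and $\Omega=\{(0,0)\}$.

Start from $(x_1,y_1)=(0,1)$. Then $e_1=-1$, $J\theta_1=\mu$ and $Jz_1=(1-\alpha)\mu\neq0$. Consequently,

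$$\phi_p(0,z_1)>0=\phi_p(0,x_1),$$

and the same holds for $\tilde\phi_p$. The closed set $K_2$ therefore misses $(0,0)$ and contains all later iterates. The sequence cannot converge to a point of $\Omega$. In particular, [6, Theorem 3.1] is false as printed.

**Example 3.2** (The printed functional fails for $p>2$, even with the joint cut). Take $C=M=\{2\}$ and $T=S=I$, so that $\Omega=\{(2,2)\}$. As a function of $t=Jy$, the quantity $\tilde\phi_p(2,y)=2^p-2pt+|t|^p$ has the unique minimizer $t_0=2^{1/(p-1)}$.

Start from $x_1=y_1=J^{-1}t_0$. Then $u_1=v_1=2$, $e_1=0$ and $\theta_1=\delta_1=2$, so

$$Jz_1=Jw_1=\alpha t_0+(1-\alpha)2^{p-1}\ne t_0.$$

With $\tilde\phi_p$ in place of $\phi_p$, the point $(2,2)$ violates both inequalities in (3.4), and hence also (3.3). Again the closed set $K_2$ misses $\Omega$.

**Remark 3.2.** With the joint cut, the projection no longer splits into two independent problems. This is unavoidable if the sets $K_n$ are to contain $\Omega$. Indeed, if we take $S=I$ in Example 3.1, then $\Omega$ is the diagonal of $\mathbb R^2$, and the only product set containing it is the whole plane.

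## 4. The conclusion

Theorem 3.1 of [6] is false as printed. With the Bregman distance (2.1) and the joint cut (3.3), its conclusion holds under the original assumptions on the data, with quasi-$\phi$-nonexpansiveness understood for (2.1), and smoothness suffices in place of uniform smoothness. The proof consists of the estimate (3.5) and a Cauchy argument for nested sets. It applies, in particular, in $L_p$, $l_p$ and the Sobolev spaces $W^m_p$ for $2\le p<\infty$.
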